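# Out-of-Core Training of Generalized Linear Models in Õ(√(Data/Memory)) Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a dataset must be streamed through a small fast memory in order to train a generalized linear model to high accuracy. Suppose the memory holds a fraction 1/L of a dense d × n data matrix, and has room for the model and a d × d matrix. We prove that √L passes suffice, up to factors polylogarithmic in the size, scale and accuracy of the problem. No smoothness or strong convexity is assumed, so the result covers support vector machines, the lasso, logistic regression and linear programming. To our knowledge, the best earlier bound of this kind was about √d passes, even when L is very small. The algorithm has three nested levels and stores random linear measurements of the data in place of a working set. We also show that the data-independent inner rate stated for hierarchical CoCoA in Snap ML does not hold for that method. Our theorem obtains a rate of that type by other means.

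## 1 Introduction

When a training set exceeds the memory of an accelerator, it has to be streamed through that memory repeatedly. In Snap ML, Dünner et al. [1] design a pipeline that makes each pass cheap. This leaves the question of how many passes are needed. One pass is enough if the data fit. If they are L times too large, one would hope to pay a price that depends on L alone.

The analysis in [1] suggests a statement of this kind. For data spread over L GPUs, it asserts that the inner level of the scheme contracts the error by 1 − 1/L per round, whatever the data. This assertion is incorrect (Section 4), and the existing approaches do not provide a substitute.

*Block and working-set methods*, such as CoCoA [2], block minimization [3] and DuHL [4], optimize over the part of the data that is in memory. Their guarantees are polynomial in a condition number or in 1/ε.

*Sampling methods* for linear programming descend from Clarkson's algorithm [5]. They use O(dr) passes and n^{1/r} poly(d, log n) memory [6]. Additional memory does not bring this bound below d.

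*Interior point methods* need Õ(√d) iterations, by the work of Lee and Sidford [7]. Liu et al. [8] obtain Õ(√d) passes and Õ(d²) memory for streaming linear programming, and this is the closest earlier result. Van den Brand, Song and Weng [9] obtain the analogous pass bound for flows in subquadratic memory. These bounds do not improve as the memory grows. The nearly linear time solver of [10] uses random access to the data and data structures at least as large as the input.

Let $A\in\mathbb R^{d\times n}$ have columns $a_1,\dots,a_n$, which arrive one at a time in each pass. We treat the objective of [1] with a separable loss, and its dual form:

$$\min_{\alpha\in\mathbb R^n}\ \sum_{j} f_j\big((A\alpha)_j\big)+\sum_i g_i(\alpha_i),\tag{1}$$

$$\min_{y\in\mathbb R^d}\ \sum_i g_i(a_i^\top y)+\sum_j f_j(y_j).\tag{2}$$

**Contributions.**

- We solve (1) and (2) in $\tilde O(\sqrt{d/k})$ passes with $\tilde O(nk+d^2)$ bits, for every $1\le k\le d$. This joins the √d bound of interior point methods to the case in which the data fit in memory.
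- We give a local solver that does the work of about √k short interior point steps from $\tilde O(k)$ random probes of the data. All probes of a round are recorded in advance, in one pass.
- We give a self-contained path-following scheme for arbitrary univariate convex losses that supplies the geometry this solver needs.

## 2 System Overview

The method has three levels.

*Level 1.* The losses are smoothed, and the smoothing is withdrawn in $\tilde O(\sqrt{d/k})$ steps. Each step moves the minimizer by $\tilde O(k)$ in a symmetrized Bregman divergence.

*Level 2.* After each step, logarithmically many rounds locate the new minimizer. A round makes four passes and halves the divergence.

*Level 3.* Within a round, a stochastic method runs for $\tilde O(k)$ iterations without access to the data. Each iteration consumes one stored probe of $O(n+d)$ numbers.

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. Let $\Lambda\ge2$ bound $n$, $d$, $1/\varepsilon$, all $|a_i|$, and the norm of some minimizer. We assume that $f_j,g_i$ are convex and Λ-Lipschitz. Each has a description of polylog Λ bits, from which it can be evaluated to accuracy $\Lambda^{-C}$ in time $\Lambda^{O(1)}$ and space polylog Λ. The notation Õ hides powers of log Λ.

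**Theorem 1.** *For every integer $1\le k\le d$, a randomized algorithm returns an ε-suboptimal solution of (1) or (2) with probability at least $1-1/\Lambda$. It uses*

$$O\big(\sqrt{d/k}\,\log^5\Lambda\big)\ \text{passes},\qquad \tilde O(nk+d^2)\ \text{bits of memory},\qquad \Lambda^{O(1)}\ \text{time}.$$

Choosing $k=\lceil d/(L\log^C\Lambda)\rceil$ gives the bound in the title.

**Corollary 2.** *If $1\le L\le \min\{d,n/d\}/\log^C\Lambda$, then $nd/L$ bits of memory and $\tilde O(\sqrt L)$ passes suffice.*

For example, if $n\ge d^2$ and $0\le a\le1$, then memory $\tilde O(nd^{1-a})$ gives $\tilde O(d^{a/2})$ passes.

A loss that is Lipschitz only on the relevant bounded interval, such as the squared loss, can be continued linearly outside it. Interval constraints on coordinates can be replaced by exact penalties. Hinge penalties cover feasible linear programs in a bounded box, with ε-optimal value and constraint violation at most ε.

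### 2.1 Hierarchical Optimization Framework

Put $N=n+d$ and let $a_{n+1},\dots,a_N$ be the standard basis of $\mathbb R^d$. Let $\mathcal A$ be the $N\times d$ matrix with rows $a_i^\top$. Appendix B.3 reduces both problems, after replacing Λ by a power of itself, to finding within distance $1/\Lambda$ the minimizer $y^\star$ of

$$F(y)=\sum_{i=1}^N\ell_i(a_i^\top y).\tag{3}$$

Here $N\le\Lambda$, $|\ell_i'(0)|\le\Lambda$, and $\ell_i'$ is Lipschitz with $\Lambda^{-1}\le\ell_i''\le\Lambda$ almost everywhere. Moreover $\ell_i''=1$ outside $[-\Lambda^5,\Lambda^5]$. We may assume that Λ exceeds a large constant, and we set $B=C_0\ln\Lambda$ with $C_0$ large.

*Smoothing.* Let ξ have density $e^{-|\xi|}/2$ and define $\tilde\ell_i(z,\sigma)=\mathbb E\,\ell_i(z+\sigma\xi)$. The widths σ are encoded by a positive definite block matrix

$$\Sigma=\Sigma_0\oplus\operatorname{diag}(\Sigma_1,\dots,\Sigma_N),\qquad \Sigma_0\in\mathbb R^{d\times d}.$$

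On matrices of this shape we use the weighted trace $\operatorname{Tr}\Sigma=\operatorname{tr}\Sigma_0+w\sum_{i\ge1}\Sigma_i$, where $w=d/N$. Thus $\operatorname{Tr}I=2d$. Set

$$Z_i=a_ia_i^\top\oplus w^{-1}e_ie_i^\top,\qquad \sigma_i^2=\operatorname{Tr}(\Sigma Z_i)=a_i^\top\Sigma_0a_i+\Sigma_i .$$

For $t>0$ let $\varphi_i(z)=t\,\tilde\ell_i(z,\sigma_i)$. The *center* $z^*$ minimizes $\sum_i\varphi_i(z_i)$ over $z\in\operatorname{range}\mathcal A$. It depends on Σ but not on $t$. We measure the error of any $z\in\mathbb R^N$, not necessarily in this range, by

$$J(z)=\sum_i (z_i-z_i^*)\big(\varphi_i'(z_i)-\varphi_i'(z_i^*)\big).$$

*Outer iteration.* At the center define

$$\hat D_i=\frac t{\sigma_i}\,\partial_\sigma\tilde\ell_i(z^*_i,\sigma_i),\qquad \hat H=\sum_i\hat D_iZ_i,$$

$$M=\Sigma^{1/2}\hat H\Sigma^{1/2},\qquad \chi=\operatorname{Tr}\big[(M-I)^2(M+I)^{-1}\big].$$

The condition $M\approx I$ plays the role that Lewis weights play in [7]. Let $\tau=1/(16B^2)$.

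> **Algorithm 1.**
> 1. Set $t=\Lambda^{-20}$ and $\Sigma=(2t\sum_iZ_i)^{-1}$. Compute the center, starting from $z=0$.
> 2. While $t<\Lambda^{20}$:
>    - Multiply $t$ by $1+\sqrt{k/d}$.
>    - While $\chi>k$, replace Σ by the matrix $\Sigma_+$ below and compute the new center, starting from the old one:
>    $$\Sigma_+^{-1}=(1-\tau)\Sigma^{-1}+2\tau(\Sigma+\hat H^{-1})^{-1}.\tag{4}$$
> 3. Return the last $d$ coordinates of the center.

We will show that each computation of a center starts from a point with $J\le K$, where $K=CB^3k$. It consists of $O(B)$ of the rounds described next.

## 3 Implementation Details

Fix $t$, Σ and a point $z$ with $J(z)\le K$. A round produces a point with at most half this error.

### 3.1 Local Solver

*Linearization.* Let $D=\operatorname{diag}(\varphi_i''(z_i))$ and $\omega_i=\sigma_i\sqrt{D_i}$. Put

$$H=\mathcal A^\top D\mathcal A,\qquad U=D^{1/2}\mathcal AH^{-1/2},\qquad P=UU^\top,\qquad Q=I-P,$$

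$$c=-QD^{1/2}z-PD^{-1/2}\varphi'(z).$$

Describe a candidate point $(z_i+\sigma_i\theta_i)_i$ by

$$u_i=\omega_i\theta_i,\qquad v_i=\big(\varphi_i'(z_i+\sigma_i\theta_i)-\varphi_i'(z_i)\big)/\sqrt{D_i}.$$

A star denotes the value at the center. The conditions $z^*\in\operatorname{range}\mathcal A$ and $\mathcal A^\top\varphi'(z^*)=0$ read $Qu^*=Qc$ and $Pv^*=Pc$. Hence

$$u^*=c+P(u^*-v^*).\tag{5}$$

Newton's method neglects $u^*-v^*$. We search for this nonlinear part, which is small in a weighted ℓ₁ norm. The related observation that a long interior point step changes few coordinates substantially is used in [10, 11].

*Coordinates.* With $\beta(\theta)=\operatorname{sign}(\theta)(1-e^{-|\theta|})$, define

$$b_i=\omega_i\beta(\theta_i),\quad p=u-b,\quad q=v-b,\quad s=p-q,\quad m=p+q.$$

Each $m_i$ is an increasing bijective function of $\theta_i$, so we regard all these vectors as functions of $m$. We also define

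$$\bar b=c+Ps-p=P(c-q)+Q(c-p).$$

By (5), $\bar b^*=b^*$. We use the dual pair of norms $\|x\|=\sum_i\omega_i|x_i|$ and $\|x\|_*=\max_i|x_i|/\omega_i$. The standard regularizer

$$R(x)=\tfrac12e^2\ln N\,\big\|(\omega_ix_i)_i\big\|_{1+1/\ln N}^2$$

is 1-strongly convex for $\|\cdot\|$ and is at most $\frac12e^2\ln N\,\|x\|^2$.

*Exceptional directions and rows.* Put $\kappa^2=120B$. Let Π project onto the span of the eigenvectors of $H^{1/2}\Sigma_0H^{1/2}$ with eigenvalue below $\kappa^{-2}$. Set

$$P_0=U\Pi U^\top,\qquad U_1=U(I-\Pi),\qquad P_1=U_1U_1^\top,\qquad \mathcal I=\{i:\omega_i^2<w/\kappa^2\}.$$

The quadratic form of $H^{1/2}\Sigma_0H^{1/2}$ at row $i$ of $U$ equals $D_ia_i^\top\Sigma_0a_i\le\omega_i^2$. Therefore

$$|U_1^\top e_i|\le\kappa\omega_i,\qquad \|P_1x\|_*\le\kappa^2\|x\|.\tag{6}$$

Both the rank of Π and $|\mathcal I|$ are small (Lemma 9). We store $U\Pi$ in factored form, together with the rows of $U$ in $\mathcal I$.

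*Iteration.* Start from $m_{-1}=m_0=0$. For $j=0,\dots,T-1$, solve for $m_{j+1}$ in

$$\nabla R(m_{j+1})+\gamma\,(u_{j+1}-P_0s_{j+1})=\nabla R(m_j)+\gamma\big(c+2\hat h_j(m_j)-\hat h_j(m_{j-1})\big).\tag{7}$$

Here $\hat h_j(m)$ is the estimate of $P_1s$ defined in (8) below. For the iterates $m_{-1}$ and $m_0$ we use the exact value 0. The parameters γ and $T=O(B^4K)$ are fixed in Lemma 6. Equation (7) is a stochastic mirror form of the forward-reflected-backward step [12, 13].

*Output.* Choose one of $m_1,\dots,m_T$ uniformly, with coordinates θ, and compute its $\bar b$ exactly. If $|\theta_i|\ge\frac12$, put $\theta_i'=\theta_i$. Otherwise let $\theta_i'\in[-1,1]$ minimize $|\omega_i\beta(\theta_i')-\bar b_i|$. The output is $z_i'=z_i+\sigma_i\theta_i'$.

A round runs an odd number $O(B)$ of copies of the solver with independent probes. It returns the coordinatewise median of their outputs.

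### 3.2 Data Streaming

A *sign sketch with μ rows* is the map $x\mapsto(x_{\mathcal I},Gx_{\mathcal I^c})$, where $G$ has μ rows and uniformly random entries $\pm\mu^{-1/2}$. As in [14], the entries have limited independence and are regenerated from a short seed. We use two kinds of stored objects.

*Fitting sketch.* Let $h=\lceil\kappa^2T/w\rceil$. The sign sketch $S$ has $C(d+hB)$ rows and $C(d+hB)$-wise independent entries. We store $SU$.

*Probes.* Probe $j$ consists of a uniform $\xi_j\in\{\pm1\}^d$ and a sign sketch $S_j$ with $\lceil1/w\rceil$ rows and $CB$-wise independent entries. We store $U_1\xi_j$ and $S_jU$. Apart from the shared rows in $\mathcal I$, these are $O(N)$ numbers.

Given $m$, let $y$ minimize $|S(p-c-Uy)|$, and write $r=p-c-Uy$. The solver cannot compute $r$, but it can compute $S_jr$. It returns

$$\hat h_j(m)=p-c-S_j^\top S_jr-U\Pi y+U_1\xi_j\,\big(\langle U_1\xi_j,s\rangle-\langle\xi_j,(I-\Pi)y\rangle\big).\tag{8}$$

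The variance of this estimate is governed by $|\bar b|^2$, which is of order $J(z)$ near the center. A direct estimate would have variance governed by $|P_1s|^2$, which can be of order $J(z)^2$. This difference is why $\tilde O(k)$ probes are enough.

The first pass of a round computes $H$ and $\mathcal A^\top(Dz-\varphi'(z))$. The second computes $c$, $U\Pi$, $SU$ and all probes. The solver then runs in memory, and two further passes compute $Ps$ for the selected iterates.

## 4 Comparison with Hierarchical CoCoA

With exact subtask solutions, no strong convexity and $\bar\sigma=L$, the inner-level bound in Appendix B of [1] states that each round multiplies the suboptimality by at most $1-1/L$. Its proof bounds a term $-|Ax|^2$ from above by $-\|A\|^2|x|^2$, which reverses the valid inequality.

The bound itself fails for $L=2$. Give the two workers the columns $(1,\lambda)^\top$ and $(1,-\lambda)^\top$. Minimize $\frac12|A(\alpha-\alpha^\star)|^2$ over $[-2,2]^2$, with $\alpha^\star=(-1,1)$ and initial point 0. The error $(1,-1)$ is an eigenvector of $A^\top A$ with eigenvalue $2\lambda^2$, and each subtask has curvature $2(1+\lambda^2)$. Every round therefore multiplies the suboptimality by $(1+\lambda^2)^{-2}$, which tends to 1 as $\lambda\to0$.

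Theorem 1 gives a replacement. Each of our passes computes only per-column quantities and sums over columns. On $L$ devices holding $n/L$ columns each, a pass is thus one broadcast and one reduction along a binary tree. For $L\le\min\{d,n/d\}$, training takes $\tilde O(\sqrt L)$ rounds, with memory and messages of $\tilde O(nd/L)$ bits. These messages are much larger than those of CoCoA.

## 5 Conclusions

In the range of Corollary 2, the square root of the ratio of data size to memory bounds the number of passes needed to train a generalized linear model, up to logarithms. We do not prove that the square root is optimal. We also leave open the cases of memory below $d^2$ and of memory measured against the number of nonzeros of a sparse matrix. The logarithmic factors are not optimized, and our running time bound is polynomial in $1/\varepsilon$, although passes and memory are polylogarithmic in it.

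## A Convergence Analysis

This appendix shows that one round halves $J$. Appendix B treats the outer level.

### A.1 Smoothing and Coordinates

We drop the index $i$ and denote derivatives by subscripts. Part (a) below is generalized self-concordance in the sense of [15].

**Lemma 3.** *For all $z$ and $\sigma>0$:*

*(a) $|\partial_z\log\tilde\ell_{zz}|\le1/\sigma$.*

*(b) $\sigma\tilde\ell_{zz}\le\tilde\ell_\sigma\le B\sigma\tilde\ell_{zz}$, $\ |\tilde\ell_{z\sigma}|\le B\tilde\ell_{zz}$, and $\ \tilde\ell_{\sigma\sigma}\le B^2\tilde\ell_{zz}$.*

*(c) Changing σ by at most $\sigma/(4B)$ changes $\tilde\ell_{zz}$ by a factor of at most 2.*

*Proof.* We have $\tilde\ell_{zz}=\int\ell''(x)e^{-|x-z|/\sigma}\,dx/(2\sigma)$, which gives (a). With $\ell''$ evaluated at $z+\sigma\xi$, differentiation and one integration by parts give

$$\tilde\ell_\sigma=\sigma\,\mathbb E(1+|\xi|)\ell'',\quad \tilde\ell_{z\sigma}=\mathbb E\,\xi\ell'',\quad \tilde\ell_{\sigma\sigma}=\mathbb E\,\xi^2\ell'',\quad \sigma\,\partial_\sigma\tilde\ell_{zz}=\mathbb E(|\xi|-1)\ell''.$$

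For $a=1,2$, the event $1+|\xi|>B/2$ contributes at most $1/\Lambda\le\mathbb E\ell''$ to $\mathbb E(1+|\xi|)^a\ell''$. Hence $\mathbb E(1+|\xi|)^a\ell''\le B^a\tilde\ell_{zz}$, and (b) and (c) follow. ∎

Write $v_i=\omega_i\psi_i(\theta_i)$. By Lemma 3(a), $\psi_i(0)=0$ and $e^{-|\theta|}\le\psi_i'\le e^{|\theta|}$. Thus $\beta'\le\min\{1,\psi_i'\}$. So $p_i$ and $q_i$ are nondecreasing in $\theta_i$, and $m_i$ is an increasing bijection. If Δ denotes the difference between two candidates, then

$$|p_i|\le|m_i|,\qquad |\Delta s_i|\le|\Delta m_i|,\qquad (\Delta b_i)^2\le\Delta u_i\Delta v_i .$$

Put $J_0=J(z)=\langle u^*,v^*\rangle$ and define

$$\Gamma(m)=\langle u-c-Ps,\ m-m^*\rangle.$$

**Lemma 4.** *(a) $\|m^*\|\le3J_0$ and $|b^*|^2\le J_0$.*

*(b) Equation (7) has a unique solution. With differences taken from the center,*

$$\Gamma(m)=\sum_i\big(\Delta u_i\Delta v_i-(\Delta b_i)^2\big)+|\bar b-b^*|^2.\tag{9}$$

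*(c) The output $z'$ formed from $m$ satisfies $J(z')\le C\,\Gamma(m)$.*

*Proof.* (a) By symmetry take $\theta>0$. From $\beta\ge\theta/(1+\theta)$ we get $\theta-\beta\le\theta\beta\le\theta\psi$. Also $\psi-\theta\le\theta\psi$. This is clear for $\theta\ge1$, and otherwise follows from $\psi\le e^\theta-1\le\theta/(1-\theta)$. Hence $\theta+\psi-2\beta\le3\theta\psi$ and $\beta^2\le\theta\psi$. Multiply by $\omega_i^2$ and sum.

(b) For any orthogonal projection $P'$, with $Q'=I-P'$, we have $\Delta u-P'\Delta s=\Delta b+Q'\Delta p+P'\Delta q$. Pairing with $\Delta m=\Delta p+\Delta q$ yields

$$\langle\Delta u-P'\Delta s,\Delta m\rangle=\langle\Delta u,\Delta v\rangle-|\Delta b|^2+|Q'\Delta p|^2+|P'\Delta q|^2\ge0.$$

For $P'=P$ this is (9), by (5). For $P'=P_0$ it shows that the left side of (7) is a continuous, strongly monotone map of $\mathbb R^N$. Such a map is a bijection.

(c) Fix $i$. Put $\jmath(\theta)=(\theta-\theta^*)(\psi(\theta)-\psi(\theta^*))$, so that $J(z')=\sum_i\omega_i^2\jmath_i(\theta'_i)$.

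Suppose that $\max\{|\theta|,|\theta^*|\}\ge\frac12$. At least a quarter of the interval between θ and $\theta^*$ lies outside $(-\frac14,\frac14)$. Thus $|\Delta\theta|-|\Delta\beta|\ge\frac14(1-e^{-1/4})|\Delta\theta|\ge|\Delta\theta|/20$. Since $|\Delta\beta|\le|\Delta\psi|$,

$$\jmath(\theta)\le20\big(\Delta\theta\Delta\psi-(\Delta\beta)^2\big).\tag{10}$$

There are three cases.

- If $|\theta|\ge\frac12$, then $\theta'=\theta$ and (10) applies.
- If $|\theta|<\frac12$ and $|\theta^*|>1$, then $|\Delta\theta|\ge\frac12$ and $|\Delta\psi|\ge1/(2e)$. Also $|\theta'-\theta|\le\frac32$ and $|\psi(\theta')-\psi(\theta)|\le\frac32e$. So $\jmath(\theta')\le C\jmath(\theta)$, and (10) applies.
- If $|\theta|<\frac12$ and $|\theta^*|\le1$, projection onto an interval gives $\omega_i|\beta(\theta')-\beta(\theta^*)|\le|\bar b_i-b_i^*|$. So $\omega_i^2\jmath(\theta')\le e^3|\bar b_i-b^*_i|^2$.

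Summing and using (9) proves the claim. ∎

### A.2 Convergence Guarantees

We use two standard moment bounds for independent signs. Khintchine's inequality states that $\|\langle\xi,x\rangle\|_{L^\lambda}\le\sqrt\lambda\,|x|$ for $\lambda\ge2$. The Hanson–Wright inequality gives $\big\||Gx|^2-|x|^2\big\|_{L^\lambda}\le C\sqrt{\lambda/\mu}\,|x|^2$ for $2\le\lambda\le\mu$. For even λ, these moments are unchanged under $2\lambda$-wise independence.

**Lemma 5.** *With probability $1-\Lambda^{-C}$ over $S$, the following holds for all $m$. Over the choice of a probe, $\mathbb E\,\hat h_j(m)=P_1s$ and*

$$\mathbb E\|\hat h_j(m)-P_1s\|_*^2\le\nu\big(|\bar b|^2+\|m\|^2/T\big),\qquad \nu=CB^3.$$

*Proof.* Consider the subspaces spanned by the range of $U$, the vector $c$, and at most $2h$ coordinate vectors. There are at most $(N+1)^{2h}$ of them. Each has a $\frac14$-net of its unit sphere with at most $9^{d+2h+1}$ points. Apply Hanson–Wright and Markov's inequality with λ of order $d+hB$, and take a union bound. With the stated probability, $\frac12|x|\le|Sx|\le2|x|$ on all these subspaces.

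As in [16], sort the entries of $p$ outside $\mathcal I$ by magnitude and split them into blocks of size $h$. The Euclidean norms of the blocks after the first sum to at most

$$\rho:=\|p_{\mathcal I^c}\|_1/\sqrt h\le\kappa\|p\|/\sqrt{wh}\le\|m\|/\sqrt T.$$

Lemma 9, whose proof is independent of this section, gives $|\mathcal I|\le h$. So the rest of $p$ is $2h$-sparse. Every vector $x=p-c-Uy'$ therefore satisfies

$$\tfrac12|x|-3\rho\le|Sx|\le2|x|+4\rho.$$

Comparing the fitted $y$ with $y'=U^\top(p-c)$ gives

$$|r|\le4|Q(p-c)|+14\|m\|/\sqrt T.\tag{11}$$

Now put $x=s-Uy=r+c-q$. Then

$$P_1s=Uy-U\Pi y+P_1x=p-c-r-U\Pi y+U_1U_1^\top x.$$

Since $U_1^\top x=U_1^\top s-(I-\Pi)y$, we obtain

$$\hat h_j(m)-P_1s=(I-S_j^\top S_j)\,r+U_1(\xi_j\xi_j^\top-I)\,U_1^\top x.$$

Both terms have mean zero. Take $\lambda=2\lceil\ln N\rceil$ and consider coordinate $i$, divided by $\omega_i$.

The first term vanishes for $i\in\mathcal I$. For other $i$, its moments up to order λ are those of a weighted sum of independent signs with variance at most $w|r|^2/\omega_i^2\le\kappa^2|r|^2$. Its $L^\lambda$ norm is thus at most $\kappa\sqrt\lambda\,|r|$.

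By (6), Cauchy–Schwarz and Khintchine, the second term has $L^\lambda$ norm at most $C\kappa\lambda|U_1^\top x|$. Moreover $|U_1^\top x|\le|r|+|P(c-q)|$.

To finish, use $\mathbb E\max_iX_i^2\le e\max_i\|X_i\|_{L^\lambda}^2$, the bound (11), and $|\bar b|^2=|P(c-q)|^2+|Q(c-p)|^2$. ∎

**Lemma 6.** *Fix a constant $\eta\in(0,1)$. Set $\gamma=\eta/(3200\nu)$ and $T=\lceil300BK/(\eta\gamma)\rceil$. If $J_0\le K$ and $S$ satisfies Lemma 5, then*

$$\frac1T\sum_{j=1}^T\mathbb E\,\Gamma(m_j)\le\eta J_0.$$

*Proof.* Write $\Gamma_j=\Gamma(m_j)$, $x_j=m_j-m^*$, $\delta_j=m_j-m_{j-1}$ and $G_j=P_1(s_j-s_{j-1})$. By (6), $\gamma\|G_j\|_*\le\gamma\kappa^2\|\delta_j\|\le\frac14\|\delta_j\|$. Equation (7) becomes

$$\nabla R(m_{j+1})-\nabla R(m_j)+\gamma(u_{j+1}-c-Ps_{j+1})=\gamma(G_j-G_{j+1}+\zeta_j).$$

The error $\zeta_j$ has conditional mean zero, because probe $j$ has not been used before.

Let $V_j=R(m^*)-R(m_j)+\langle\nabla R(m_j),x_j\rangle$. Pair the last display with $x_{j+1}=x_j+\delta_{j+1}$. The three-point identity and strong convexity give

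$$V_{j+1}-V_j+\tfrac12\|\delta_{j+1}\|^2+\gamma\Gamma_{j+1}\le\gamma\langle G_j+\zeta_j,\,x_j+\delta_{j+1}\rangle-\gamma\langle G_{j+1},x_{j+1}\rangle.$$

Define $Y_j=V_j+\gamma\langle G_j,x_j\rangle+\frac14\|\delta_j\|^2$. Since $V_j\ge\frac12\|x_j\|^2$, we have $Y_j\ge\frac14\|x_j\|^2$. We also have

$$\gamma\langle G_j,\delta_{j+1}\rangle\le\tfrac18\|\delta_j\|^2+\tfrac18\|\delta_{j+1}\|^2,\qquad \gamma\langle\zeta_j,\delta_{j+1}\rangle\le2\gamma^2\|\zeta_j\|_*^2+\tfrac18\|\delta_{j+1}\|^2.$$

Consequently

$$\mathbb EY_{j+1}+\gamma\,\mathbb E\Gamma_{j+1}\le\mathbb EY_j+2\gamma^2\,\mathbb E\|\zeta_j\|_*^2.\tag{12}$$

Lemma 4 gives $|\bar b_j|^2\le2\Gamma_j+2J_0$ and $\|m_j\|^2\le8Y_j+18J_0^2$. Let $n_j=\mathbb E[\Gamma_j+Y_j/T+J_0]$ for $j\ge1$, and $n_j=0$ otherwise. As $J_0\le T$, Lemma 5 yields $\mathbb E\|\zeta_j\|_*^2\le160\nu n_j+40\nu n_{j-1}$. Summing (12), we get for $l\le T$

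$$\mathbb EY_l+\gamma\sum_{j=1}^l\mathbb E\Gamma_j\le Y_0+\frac{\eta\gamma}8\Big(\sum_{j=1}^{l-1}\mathbb E\Gamma_j+\max_{j<l}\mathbb EY_j+TJ_0\Big).$$

By induction on $l$,

$$\mathbb EY_l+\frac\gamma2\sum_{j=1}^l\mathbb E\Gamma_j\le2Y_0+\frac{\eta\gamma}4TJ_0.\tag{13}$$

Finally, $Y_0=R(m^*)\le34BKJ_0$ by Lemma 4(a). Take $l=T$. ∎

**Proposition 7.** *If $J(z)\le K$, then with probability $1-\Lambda^{-C}$ a round returns a point with error at most $J(z)/2$.*

*Proof.* Take η small. By Lemmas 4(c) and 6 and Markov's inequality, each copy has error at most $J_0/8$ with probability at least 0.9. Call such a copy good. Given $S$, the copies are independent. So with the stated probability at least three quarters of them are good.

Each summand of $J$ increases as its coordinate moves away from $z_i^*$. In each coordinate, at least half of the copies therefore have a summand as large as that of the median. At least a quarter of all copies have this property and are good. Summing over the good copies shows that the median has error at most $4\cdot J_0/8$. ∎

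## B Hierarchical Scheme

### B.1 Outer Level

We use the following potential, which resembles the variational free energy in [17]:

$$\Psi(\Sigma)=\min_y\ t\sum_i\tilde\ell_i(a_i^\top y,\sigma_i)-\tfrac12\operatorname{Tr}\log\Sigma.$$

The $a_i$ include a basis. So by Lemma 3(b), the eigenvalues of $\hat H$ lie in a fixed interval $[\Lambda^{-C},\Lambda^C]$ throughout the algorithm. Update (4) averages $\Sigma^{-1}$ with the harmonic mean of $\Sigma^{-1}$ and $\hat H$. Hence the eigenvalues of $\Sigma^{-1}$ stay in the same interval, and $M\succeq\Lambda^{-2C}I$.

**Lemma 8.** *(a) $\Psi(\Sigma)-\inf\Psi\le CB\chi$.*

*(b) $\Psi(\Sigma_+)\le\Psi(\Sigma)-\tau\chi/8$.*

*(c) The center $z^\circ$ of Σ has $J(z^\circ)\le\chi$ in the problem defined by $\Sigma_+$.*

*Proof.* Every admissible matrix has the form $\Sigma^{1/2}(I+X)^2\Sigma^{1/2}$, with $X\succ-I$ symmetric and of the same block shape. Its widths are $|(I+X)x_i|$, where $x_i=\Sigma^{1/2}(a_i,e_i)$.

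(a) Each $\tilde\ell_i$ is jointly convex and nondecreasing in σ. So the loss term is convex in $(y,X)$. At the center and $X=0$, its derivative is zero in $y$ and equals $\operatorname{Tr}(MX)$ in the direction $X$. Thus

$$\inf\Psi-\Psi(\Sigma)\ge\inf_X\operatorname{Tr}\big(MX-\log(I+X)\big)=-\operatorname{Tr}(M-I-\log M).$$

For $\mu\ge\Lambda^{-2C}$ we have $\mu-1-\log\mu\le C'B(\mu-1)^2/(\mu+1)$, which proves (a).

(b) Update (4) corresponds to

$$X=\big(I+\tau(M-I)(M+I)^{-1}\big)^{-1/2}-I.$$

Comparing eigenvalues gives

$$\|X\|_{\rm op}\le\tau,\qquad \operatorname{Tr}\big((M-I)X\big)\le-\tau\chi/4,\qquad \operatorname{Tr}\big((M+I)X^2\big)\le\tau^2\chi.$$

The new widths $\sigma_i^+$ satisfy $|\sigma^+_i-\sigma_i|\le|Xx_i|\le\tau\sigma_i$. Therefore

$$\sum_i\hat D_i(\sigma^+_i-\sigma_i)^2\le\operatorname{Tr}(MX^2)\le\tau^2\chi.\tag{14}$$

Keep $y$ fixed. By Lemma 3 and $\sigma(\sigma^+-\sigma)\le\frac12((\sigma^+)^2-\sigma^2)$, the loss term grows by at most

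$$\sum_i\hat D_i\big[\sigma_i(\sigma_i^+-\sigma_i)+B^2(\sigma_i^+-\sigma_i)^2\big]\le\operatorname{Tr}(MX)+(B^2+\tfrac12)\operatorname{Tr}(MX^2).$$

The logarithmic term grows by at most $\operatorname{Tr}(X^2-X)$. The total is at most $-\tau\chi/4+2B^2\tau^2\chi=-\tau\chi/8$.

(c) Let $\varphi^\circ$ denote the old losses, and let φ and $z^*$ denote the new losses and center. Both $\varphi'(z^*)$ and $(\varphi^\circ)'(z^\circ)$ are orthogonal to $z^*-z^\circ$. Hence

$$J(z^\circ)=\big\langle z^*-z^\circ,\ (\varphi^\circ)'(z^\circ)-\varphi'(z^\circ)\big\rangle.$$

Use the coordinates of Section 3.1 at $z^\circ$. By Lemma 3, the right side is at most $\sum_i\omega_i^2|\theta^*_i|\epsilon_i$, where $\epsilon_i=2B|\sigma_i^+-\sigma_i|/\sigma_i^+\le\frac14$. For $0\le\epsilon\le\frac14$,

$$|\theta|\epsilon\le\frac{\theta^2}{2(1+|\theta|)}+\epsilon^2\le\tfrac12\theta\psi(\theta)+\epsilon^2.$$

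It follows that $J(z^\circ)\le2\sum_i\omega_i^2\epsilon_i^2$. Since $\varphi_i''(z_i^\circ)\le2\hat D_i$, inequality (14) bounds this by $16B^2\tau^2\chi\le\chi$. ∎

**Lemma 9.** *Suppose that Σ has $\chi\le K$. In a round for $\Sigma_+$, or for Σ itself, at any $z$ with $J(z)\le K$,*

$$\operatorname{rank}\Pi\le CBK,\qquad |\mathcal I|\le CBK/w.$$

*Proof.* We keep the notation of Lemma 8, so $\hat D$ and $M$ refer to Σ. For a round for Σ itself, set $\Sigma_+=\Sigma$. Call $i$ stable if both $z_i^\circ$ and $z_i$ are within $\sigma_i^+$ of $z_i^*$. For stable $i$, Lemma 3 gives $D_i\ge\hat D_i/(2e^2B)$.

If $|x-x'|>\sigma_i^+$, Lemma 3(a) gives

$$(x-x')\big(\varphi_i'(x)-\varphi_i'(x')\big)\ge\tfrac12(\sigma_i^+)^2\max\{\varphi_i''(x),\varphi_i''(x')\}.$$

For unstable $i$, apply this to $(z_i^\circ,z^*_i)$ if these are far apart. Otherwise apply it to $(z_i,z_i^*)$, and use $\varphi_i''(z_i^*)\ge\varphi_i''(z_i^\circ)/e$. This shows that

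$$\sum_{i\text{ unstable}}\hat D_i\sigma_i^2\le CB\big(J(z^\circ)+J(z)\big)\le CBK.$$

Let $M'\succeq0$ be the contribution of the unstable indices to $M$. Then $\operatorname{Tr}M'\le CBK$ and

$$\Sigma^{1/2}\Big(\sum_iD_iZ_i\Big)\Sigma^{1/2}\succeq\frac{M-M'}{2e^2B}.$$

Count eigenvalues with weight 1 in the first block and weight $w$ in the second. Those of $M$ below $\frac12$ have total weight at most $6\chi$. Those of $M'$ above $\frac14$ have total weight at most $CBK$. By Weyl's inequality in each block, the eigenvalues of the left side below $1/(8e^2B)$ have total weight at most $CBK$.

The blocks of the left side are $\Sigma_0^{1/2}H\Sigma_0^{1/2}$ and $\operatorname{diag}(D_i\Sigma_i/w)$. The first has the same spectrum as $H^{1/2}\Sigma_0H^{1/2}$. Both claims now follow from $\Sigma_+\succeq\Sigma/2$, $\ \omega_i^2\ge D_i\Sigma_i/2$ and $16e^2B\le\kappa^2$. ∎

### B.2 End-to-End Rate

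*Initialization.* The assumptions on (3) give $|\ell_i'(z)-z|\le\Lambda^7$ for all $z$. Hence $|\partial_z\tilde\ell_i-z|\le\Lambda^7$ and $|\partial_\sigma\tilde\ell_i-2\sigma|\le\Lambda^7$. By the first bound, $z^*$ is the projection onto the range of $\mathcal A$ of a vector with entries of size at most $\Lambda^7$. So $|z^*|\le\Lambda^8$, and initially $J(0)\le t\Lambda|z^*|^2\le1$.

Initially we also have $\sigma_i^2\ge w/(2t)\ge\Lambda^{18}$. The second bound then gives $\hat D_i=2t(1\pm\Lambda^{-2})$, and therefore $\chi\le1$.

*Passes.* Suppose that $\chi\le k$. Since $\mu\le3+(\mu-1)^2/(\mu+1)$, we have $\operatorname{Tr}M\le7d$. Multiplying $t$ by $1+\sqrt{k/d}$ multiplies $M$ by the same factor. This raises χ to at most $2k+2(k/d)\operatorname{Tr}M\le16k$.

By Lemma 8(a), Ψ is now within $CBk$ of its infimum. By Lemma 8(b), the inner loop ends after $O(B/\tau)=O(B^3)$ updates, and $\chi\le CBk/\tau\le K$ throughout. By Lemma 8(c) and Proposition 7, each new center is found to error $\Lambda^{-C}$ in $O(B)$ rounds. Computing the widths and $\hat H$ takes two more passes.

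There are $O(B\sqrt{d/k})$ values of $t$, so the total is $O(B^5\sqrt{d/k})$ passes. A union bound over the rounds gives the success probability.

*Accuracy.* At termination, $\sum_i\hat D_i\sigma_i^2=\operatorname{Tr}M\le7d$ and $\hat D_i\ge t/\Lambda$. So $\sigma_i\le3\Lambda^{-9}$. Since $|\partial_z\tilde\ell_i-\ell_i'|\le\Lambda\sigma_i$, the returned point has $|\nabla F(y)|\le3\Lambda^{-6}$. As $F$ is $\Lambda^{-1}$-strongly convex, $|y-y^\star|\le3\Lambda^{-5}$.

*Memory.* The probes of all copies take $O(BTN)$ numbers. The fitting sketch takes $O((d+hB)d)=O(d^2+B^2TN)$. By Lemma 9, the exceptional directions and rows take $O(BKN)$. With $T=O(B^7k)$, the total is $\tilde O(nk+d^2)$ numbers. The algorithm aborts if it would exceed these bounds, which can happen only after a failed round.

### B.3 Reduction and Precision

*Reduction to (3).* For a convex Λ-Lipschitz function $g$, let $g^\lambda$ be its Moreau envelope with parameter λ, plus $\lambda z^2/2$. Then

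$$\lambda\le(g^\lambda)''\le\lambda+1/\lambda,\qquad |(g^\lambda)'(0)|\le\Lambda,\qquad g-\lambda\Lambda^2/2\le g^\lambda\le g+\lambda z^2/2.$$

Replace all $f_j,g_i$ in this way, with $\lambda=\Lambda^{-C}$. Any point within $\Lambda^{-C}$ of the new minimizer is ε-suboptimal for the original problem. Problem (2) now has the form (3).

For (1), take the convex conjugates $\ell_i=(g_i^\lambda)^*$ and $\ell_{n+j}(z)=(f_j^\lambda)^*(-z)$. They satisfy the assumptions of (3) with a power of Λ. Put $\alpha_i=\ell_i'(a_i^\top y^\star)$. The equation $\nabla F(y^\star)=0$ gives $y^\star=-\nabla f^\lambda(A\alpha)$. Hence $(g_i^\lambda)'(\alpha_i)+a_i^\top\nabla f^\lambda(A\alpha)=0$, so α is optimal. One more pass computes it, by a $\Lambda^{O(1)}$-Lipschitz map of $y^\star$.

In (3), strong convexity gives $|y^\star|\le\Lambda|\nabla F(0)|\le\Lambda^4$. Setting $\ell_i''=1$ outside $[-\Lambda^5,\Lambda^5]$ therefore leaves $y^\star$ unchanged.

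*Precision.* We keep $O(\log\Lambda)$ bits per number, with a large constant. The quantities $t,\sigma_i,\omega_i$ and the eigenvalues of every matrix we invert lie in $[\Lambda^{-C},\Lambda^C]$. By (13) and Markov's inequality, all iterates have norm $\Lambda^{O(1)}$ except with probability $\Lambda^{-C}$, in which case we abort.

Since $dm_i/d\theta_i\ge\omega_i(1-e^{-|\theta_i|})$, the map $m\mapsto\theta$ is ½-Hölder on this range with constant $\Lambda^{O(1)}$. The other continuous operations, except $\nabla R$, are $\Lambda^{O(1)}$-Lipschitz. We obtain $\nabla R(m_{j+1})$ for the next step by subtraction in (7), so it is never evaluated at a rounded solution.

Rounding thus adds a bias of size $\Lambda^{-C'}$ to $\zeta_j$, with $C'$ as large as we wish. This contributes an arbitrarily small inverse polynomial term to (12), to Proposition 7 and to Lemma 8. The thresholds defining Π, $\mathcal I$, $\theta'$ and the loop test matter only up to constant factors close to 1, so approximate comparisons and eigendecompositions suffice.

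*Time.* The smoothed derivatives are computed by one-dimensional quadrature. Equation (7) has the form $\mathcal G(m)=0$, where $\mathcal G$ is $\Lambda^{-O(1)}$-strongly monotone and bounded by $\Lambda^{O(1)}$ on a ball containing the root. The projected iteration $m\leftarrow m-\Lambda^{-C}\mathcal G(m)$ solves it to the required accuracy in $\Lambda^{O(1)}$ steps, using $O(N)$ additional numbers. This completes the proof of Theorem 1. ∎
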